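# The Exact Cost of an Unknown Network in High Dimensional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

The growing dimension theory of the augmented naive Bayes classifier takes the partition of the features into independent blocks as given. We find the exact limiting misclassification risk when it is unknown. For general feature spaces and any growth of the dimension, ignorance of the partition replaces the optimal discriminant by its orthogonal projection on the additive functions of certain *visible clusters*. No classifier does better, not even an average over all networks. In regular models with $p$ features and $n$ observations per class, these clusters are the maximal sets whose *shared information* exceeds $(\ln p)/(2n)$. For discrete features and $p/n\to c$ we obtain the minimax risk in closed form. The formula needs no separation condition and holds throughout the critical window. It is attained by a polynomial time classifier which knows neither the blocks nor the distribution of their discriminative power.

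## 1 INTRODUCTION

Bayesian network classifiers improve on naive Bayes by modelling dependence among the features [6]. Pavlenko and von Rosen [15] studied networks made of many small independent blocks, with dimension proportional to sample size. They computed the limiting risk of the plug-in rule and found the best way to weight the blocks by their estimated discriminative power. Their analysis assumes that the blocks are known, and their optimum is taken within one family of rules. In applications the network is learned from the same small sample as its parameters. This paper asks what accuracy *any* classifier can then achieve.

Earlier work covers parts of this question. Exact risks for block and tree dependence, with a structure that is known or can be recovered, are surveyed in [17]. Blocks are estimated before classifying in [12,14]. Boundaries between successful and impossible classification in sparse models are found in [5,16], and empirical Bayes weights for single features in [7]. To our knowledge, no exact risk is available when the blocks cannot be recovered.

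The closest result on recovery is due to Wang and Hu [18]. They match shuffled views of the same objects, under a known law and with a fixed margin from the threshold, and show that the groups of views which can be matched are the information clusters of Chan et al. [2]. The same threshold appears below, and our test for a cluster is a form of their partition test. Recovery does not settle classification, however. In the present framework all accuracy comes from adding up effects too small to be identified individually, so a classifier might also profit from adding faint evidence over all candidate blocks. Indeed, dependence in shuffled data can be detected well below the recovery threshold [1,10].

We prove that there is no such profit. Theorem 1 gives the optimal risk as an explicit projection formula. Theorem 2 identifies the clusters that enter it. Theorem 3 extends the risk formula of [15] to unknown networks and shows that it is minimax among all classifiers. The main new tool is Lemma 3. It uses the Poisson chaos expansion to show that the response of an arbitrary classifier to one block is nearly additive over the block's visible clusters. The loss of Fisher information caused by unknown associations has been studied for tracking models in [9].

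## 2 OVERVIEW OF BLOCK NETWORKS AND THEIR CLUSTERS

Each feature takes values in a Borel space with a $\sigma$-finite reference measure. A *block network* is a partition of the $p$ features into blocks $B_i$ of size at most $m$, with class densities

$$f^j(\mathbf x)=\prod_i f_i^j(\mathbf x_{B_i}),\qquad j=1,2.$$

Dependence inside a block is unrestricted. The classes are equally likely, there are $n$ training observations from each, and $N=2n$. The risk $\mathcal R$ is the probability of misclassifying a new observation. Throughout, $m$ is fixed, $n\to\infty$, and $K$ denotes constants independent of $n$.

A *score* is a real function $s$ on the nonempty subsets of a set of size at most $m$. For a partition $\mathcal P$ put $s(\mathcal P)=\sum_{A\in\mathcal P}s(A)$. For $\omega,\eta\ge0$ we use three terms.

- $\mathcal P$ *wins by* $\omega$ if its score exceeds that of every other partition by more than $\omega$.
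- $A$ is *$\omega$-cohesive* if $\{A\}$ wins by $\omega$ among the partitions of $A$. Singletons are always cohesive.
- $s$ has *defect* at most $\eta$ if $s(A\cup C)+s(A\cap C)\ge s(A)+s(C)-\eta$ whenever $A\cap C\ne\emptyset$.

The basic example is $s(A)=\lambda-N\,\mathrm{Ent}(Q_A)$, where $Q_A$ are the marginals of a density $Q$ and Ent is entropy. Its defect is zero. A set $A$ with $|A|\ge2$ is 0-cohesive exactly when its *shared information* [2,3],

$$\mathrm{SI}(A)=\min_{\mathcal C}\frac{\mathrm{KL}\big(Q_A\,\|\prod_{C\in\mathcal C}Q_C\big)}{|\mathcal C|-1},$$

exceeds $\lambda/N$. The minimum is over partitions of $A$ with at least two parts. The following lemma is an approximate form of facts about principal partitions [2,13].

**Lemma 1:** *Let $s$ have defect at most $\eta$.*

*(i) If $\mathcal P$ beats all its proper refinements and coarsenings by more than $\omega+m\eta$, it wins by $\omega$.*

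*(ii) If $\mathcal P$ wins by $\omega\ge m\eta$, its members are exactly the maximal $\omega$-cohesive sets.*

*Proof.* Let $C$ meet the members $A_1,\dots,A_r$ of $\mathcal P$, with $r\ge2$. Adjoin them to $C$ one at a time, applying the defect inequality at each step. This gives

$$s(C)-\sum_l s(C\cap A_l)\le s\Big(\bigcup_l A_l\Big)-\sum_l s(A_l)+m\eta .$$

In case (i) the right side is below $-\omega$. A partition that does not refine $\mathcal P$ therefore loses by more than $\omega$ to its common refinement with $\mathcal P$, whose score is at most $s(\mathcal P)$. In case (ii) the right side is negative, so $C$ is not cohesive. The members of $\mathcal P$ are $\omega$-cohesive because $\mathcal P$ beats its refinements. ∎

## 3 HIGH-DIMENSIONAL FRAMEWORK WITH UNKNOWN STRUCTURE

We first let the network be random. The number of blocks is Poisson with mean $\kappa\to\infty$. Their sizes and pairs of class densities are drawn independently from a prior, which may depend on $n$. The features are then put in uniformly random order. No relation between $\kappa$ and $n$ is imposed. Let $\mathcal R^*$ be the smallest average risk over all classifiers, which may use the prior.

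A *column* consists of the $N$ training values of one feature and its value in the new observation. Each block produces an unordered configuration $b$ of columns, and the classifier sees only the union of these configurations. Equal columns are counted separately. Write

$$\int\psi(b)\,db=\sum_{k\ge0}\frac1{k!}\int\psi(\{y_1,\dots,y_k\})\,dy_1\cdots dy_k .$$

Counting subsets of each size gives

$$\int\sum_{A\subseteq b}\psi(A,b\setminus A)\,db=\iint\psi(A,C)\,dA\,dC.\tag{1}$$

If the new observation belongs to class $j$, the configurations form a Poisson process with an intensity $\nu^j$ of mass $\kappa$. For nonempty configurations define

$$\nu=\frac{\nu^1+\nu^2}2,\qquad g=\frac{\nu^1-\nu^2}{\nu^1+\nu^2},\qquad \mu(A)=\int\nu(A\cup C)\,dC .$$

Thus $g$ is, to first order, half the optimal discriminant of one block, and $\mu$ is the intensity of subsets of blocks. By (1),

$$\int\sum_{\emptyset\ne A\subseteq b}\psi(A)\,\nu(b)\,db=\int\psi\mu,\qquad \int\mu\le2^m\kappa,\qquad \int\mu(A\cup C)\,dC\le2^m\mu(A).\tag{2}$$

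The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$, and $\|\cdot\|_\mu$ to $L^2(\mu)$. We make three assumptions.

- **(A1)** $\nu\ge\epsilon\mu$ for a fixed $\epsilon\in(0,1]$.
- **(A2)** $\|g\|=O(1)$, and $\|g\mathbf 1_E\|\to0$ whenever $\nu(E)=o(\kappa)$.
- **(A3)** For some $\omega\to\infty$, outside a set of $\nu$-mass $o(\kappa)$, the configuration $b$ has a partition that wins by $\omega$ for the score $\ln\mu$.

Assumption (A1) says that a part of a block could also have occurred as a block. Any prior acquires this property, with constant $2^{-m}\varepsilon$, under *$\varepsilon$-cutting*: with probability $\varepsilon$, replace a block by its restriction to a uniformly chosen nonempty subset. Assumption (A2) is a Lindeberg condition. Assumption (A3) excludes near ties, and Theorem 2 will show that it is automatic in regular models.

Let $\mathcal P(b)$ be the best partition of $b$ for $\ln\mu$, or the empty family in case of a tie. Its members are the *visible clusters*. Put

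$$S\phi(b)=\sum_{A\in\mathcal P(b)}\phi(A),\qquad\phi\in L^2(\mu).$$

Only the values of $\phi$ on 0-cohesive configurations matter, and there $S\phi=\phi$. If $\phi$ vanishes elsewhere, (A1) and (2) give

$$\epsilon\|\phi\|_\mu^2\le\|S\phi\|^2\le m\|\phi\|_\mu^2.\tag{3}$$

Hence the range of $S$ is closed. Let $\Pi$ be the orthogonal projection on it, and put $\Delta=\|\Pi g\|$.

Call $b$ *regular* if $\mathcal P(b)$ wins by $\omega$ and $\ln\mu$ has defect at most $\omega/m$ on $b$. By (1) and (2), the configurations with defect above $\eta$ have mass at most

$$e^{-\eta}\iiint_{\mu(I)>0}\frac{\mu(I\cup A)\mu(I\cup C)}{\mu(I)}\,dA\,dC\,dI\le8^me^{-\eta}\kappa .$$

So the irregular configurations have mass $\iota\kappa$ with $\iota\to0$. Fix $M\to\infty$ so slowly that

$$M^2(\kappa^{-1}+e^{-\omega}+\iota)\to0.\tag{4}$$

**Lemma 2:** *There are functions $\phi$ with $|\phi|\le M/\sqrt\kappa$ and $\|S\phi-\Pi g\|\to0$.*

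*Proof.* Write $\Pi g=S\phi^*$, with $\|\phi^*\|_\mu=O(1)$ by (3). For $\sqrt{M/\kappa}\le z\le M/\sqrt\kappa$, put $\phi=\phi^*\mathbf 1\{|\phi^*|\le z\}$ and $\phi'=\phi^*-\phi$. Orthogonality gives

$$\|S\phi'\|^2=\langle g,S\phi'\rangle-\langle S\phi,S\phi'\rangle .$$

The support of $S\phi'$ has mass $O(\kappa/M)$, so the first term tends to zero by (A2).

The product $|S\phi\,S\phi'|$ is at most a sum, over pairs of clusters, of terms $xy\mathbf 1\{x\le z<y\}$, where $x,y$ are values of $|\phi^*|$. Average over $\ln z$ uniformly in its range. Since $xy\ln(y/x)\le y^2$, the average of $|\langle S\phi,S\phi'\rangle|$ is at most $2m\|\phi^*\|_\mu^2/\ln M\to0$. Some $z$ does at least as well as the average. ∎

We recall three facts from [11, Chapters 4 and 18]. Let $\xi$ be a Poisson process with finite intensity $\nu'$, and let $D_bF(\xi)=F(\xi+\delta_b)-F(\xi)$. For square integrable $F$, the Fock space identity and the Poincaré inequality state that

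$$\mathsf{Var}\,F=\sum_{r\ge1}\frac1{r!}\int(\mathsf E D_{b_1}\cdots D_{b_r}F)^2\prod_l\nu'(b_l)\,db_l\le\int\mathsf E(D_bF)^2\,\nu'(b)\,db.\tag{5}$$

The Mecke formula states that the expected sum of $\psi(b_1,\dots,b_r,\xi)\ge0$ over ordered tuples of distinct points of $\xi$ equals $\int\mathsf E\psi(b_1,\dots,b_r,\xi+\sum_l\delta_{b_l})\prod_l\nu'(b_l)\,db_l$.

**Lemma 3:** *Let $\nu'\ge\nu/2$, let $F\in[0,1]$ depend only on the union of the configurations in $\xi$, and put $\tau(b)=\mathsf E D_bF$. Then*

$$\|\tau\|_\mu^2\le2/\epsilon,\qquad \|(\tau-S\tau)\mathbf 1_{\rm regular}\|^2\le(4/\epsilon)^me^{-\omega}.$$

*Proof.* Put $\tau_r(A_1,\dots,A_r)=\mathsf E D_{A_1}\cdots D_{A_r}F$. The first bound follows from (5) and $\mu\le2\nu'/\epsilon$.

The function $F$ cannot distinguish the addition of $b$ from the separate addition of its clusters. Thus, acting on $F$,

$$1+D_b=\prod_{A\in\mathcal P(b)}(1+D_A).$$

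It follows that $\tau(b)-S\tau(b)$ is the sum of $\tau_r(A_1,\dots,A_r)$ over the subfamilies of $\mathcal P(b)$ with $r\ge2$. For regular $b$, merging such a subfamily lowers the score by more than $\omega$. Hence

$$\mu(A_1\cup\dots\cup A_r)\le e^{-\omega}\prod_l\mu(A_l).\tag{6}$$

By Cauchy–Schwarz and (1), the squared norm in question is at most

$$2^m\sum_{r=2}^m\frac1{r!}\int_{(6)}\tau_r^2\,\mu(A_1\cup\dots\cup A_r)\prod_l dA_l
\le2^m\Big(\frac2\epsilon\Big)^me^{-\omega}\sum_{r=2}^m\frac1{r!}\int\tau_r^2\prod_l\nu'(A_l)\,dA_l ,$$

where the first integral is over tuples satisfying (6). The last sum is at most $\mathsf{Var}\,F\le1$. ∎

This lets us remove the nonadditive part of $g$ without any classifier noticing.

**Lemma 4:** $\mathcal R^*\ge\Phi(-\Delta)-o(1)$, *where $\Phi$ is the standard normal distribution function.*

*Proof.* After averaging over the order of the features, a classifier's probability of choosing class 1 is a function $F$ as in Lemma 3. The two hypotheses have intensities $(1\pm g)\nu$.

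Let $g'$ equal $g$ on regular configurations with $|g|\le1/2$, and zero elsewhere. Then $\|g-g'\|\to0$ by (A2). Two Poisson laws have Hellinger affinity $\exp\{-\frac12\int(\sqrt{\nu'}-\sqrt{\nu''})^2\}$. Replacing $g$ by $g'$ therefore changes either law by $o(1)$ in total variation.

Take $\phi$ from Lemma 2 and put $a=S\phi\,\mathbf 1_{\rm regular}$. By (4), $\sup|a|\to0$ and $\|a-\Pi g\|\to0$. For either sign, consider the intensities

$$\nu_\theta=\big(1\pm[\theta g'+(1-\theta)a]\big)\nu\ge\nu/2,\qquad0\le\theta\le1 .$$

Let $\tau_\theta$ be the corresponding function of Lemma 3. Differentiating the Poisson series for $\mathsf E_\theta F$ term by term gives

$$\frac d{d\theta}\mathsf E_\theta F=\pm\langle\tau_\theta,g'-a\rangle=\pm\langle S\tau_\theta,g-\Pi g\rangle+o(1)=o(1).$$

The middle step uses Lemma 3 and the fact that $g'-a$ vanishes on irregular configurations. The last step is orthogonality. All errors are uniform in $F$ and $\theta$.

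The risk of $F$ is thus within $o(1)$ of its error in testing $(1+a)\nu$ against $(1-a)\nu$. If the blocks are revealed, the log likelihood ratio of that problem is

$$\sum_{b\in\xi}\ln\frac{1+a(b)}{1-a(b)}-2\int a\nu .$$

It has mean $\pm2\Delta^2+o(1)$ and variance $4\Delta^2+o(1)$, and its summands are uniformly small. The central limit theorem and the Neyman–Pearson lemma give the optimal error $\Phi(-\Delta)+o(1)$. ∎

For the converse, consider all sets $A$ of at most $m$ observed columns that are $\omega$-cohesive. This means $\mu(A)>e^\omega\prod_{C\in\mathcal C}\mu(C)$ for every nontrivial partition $\mathcal C$ of $A$. Let $\mathcal D$ be the sum of $\phi(A)$ over the maximal such sets, and let $\bar{\mathcal D}$ be its mean under intensity $\nu$.

**Lemma 5:** *The rule choosing class 1 when $\mathcal D>\bar{\mathcal D}$ has risk $\Phi(-\Delta)+o(1)$.*

*Proof.* Work first under $\nu$. Add a fixed configuration $b$ of at most $m^2$ columns to $\xi$, and let $Z_b$ count the cohesive sets meeting both $b$ and $\xi$. Such a set has the form $I\cup A_1\cup\dots\cup A_r$, with $I\subseteq b$ and the $A_l$ taken from distinct blocks. The Mecke formula, cohesion and (2) give

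$$\mathsf EZ_b\le\sum_{I,r}\frac{e^{-\omega}}{\mu(I)}\int\mu(I\cup A_1\cup\dots\cup A_r)\prod_l dA_l\le Ke^{-\omega}.$$

Sets $I$ with $\mu(I)=0$ or $\infty$ contribute nothing almost surely and are omitted.

For $|b|\le m$, write $Z_b^2$ as the sum of $Z_b$ over the sets that it counts, and apply the Mecke formula again. If $b'$ is the union of $b$ and the inserted blocks, the remaining factor is at most $2^{m^2}+Z_{b'}$, which has bounded mean. Hence $\mathsf EZ_b^2\le Ke^{-\omega}$.

Let $\mathcal D^\circ=\sum_{b\in\xi}S\phi(b)$. If $b$ is regular and $Z_b=0$, adding $b$ increases both $\mathcal D$ and $\mathcal D^\circ$ by $S\phi(b)$, by Lemma 1(ii). In general a new maximal set lies in $b$ or is counted by $Z_b$, and a set that ceases to be maximal lies in one counted by $Z_b$. Thus

$$|D_b(\mathcal D-\mathcal D^\circ)|\le KM\kappa^{-1/2}\big(Z_b+\mathbf 1_{\rm irregular}(b)\big).$$

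By (4) and (5), $\mathsf{Var}(\mathcal D-\mathcal D^\circ)\to0$.

The likelihood ratio of $\nu^j$ to $\nu$ has second moment $e^{\|g\|^2}=O(1)$. So under both classes

$$\mathcal D-\bar{\mathcal D}=\mathcal D^\circ-\int S\phi\,\nu+o_P(1).$$

The leading term is a Poisson sum with uniformly small summands, mean $\pm\langle g,S\phi\rangle=\pm\Delta^2+o(1)$ and variance $\Delta^2+o(1)$. The central limit theorem proves the claim along subsequences where $\Delta$ is bounded away from zero. If $\Delta\to0$, apply Lemma 4 to the rule and to its opposite. ∎

With the blocks known, the likelihood ratio calculation of Lemma 4 applies directly to $g'$. We have therefore proved the following.

**Theorem 1:** *Under (A1)–(A3), the optimal risk with unknown blocks is*

$$\mathcal R^*=\Phi(-\|\Pi g\|)+o(1),$$

*and it is attained by the additive discriminant $\mathcal D$. With known blocks the optimal risk is $\Phi(-\|g\|)+o(1)$.*

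The cost of the unknown structure is thus a loss of exactly $\|g-\Pi g\|^2$ from the squared separation of the classes.

We now identify the visible clusters. Let the reference measure be a probability, and suppose that the class densities of each block satisfy

$$f^{1,2}=Q\,(1\pm h/\sqrt N),\qquad K^{-1}\le Q\le K,\qquad|h|\le K.\tag{R}$$

This is the scaling of [15], in which each block has bounded discriminative power. The marginals on a subset $A$ have the same form, with $Q_A$ and $h_A=\mathsf E_Q[h\mid\mathbf x_A]$.

Write $\Pr_Q$ for the law under which the training rows $X_1,\dots,X_N$ of the block are independent with density $Q$. The true likelihood ratio relative to $\Pr_Q$ has second moment at most $e^{K^2}$. Events negligible under $\Pr_Q$ are therefore negligible under the true law.

Let $\mathcal P^\circ$ be the best partition, with a fixed rule for ties, for the score

$$s^\circ(A)=\ln\kappa+\sum_{t=1}^N\ln Q_A(X_t).$$

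**Lemma 6:** *Uniformly under (R), with probability tending to one, $\mathcal P^\circ$ wins by $\Omega=(\ln\kappa)^{2/5}$.*

*Proof.* Work under $\Pr_Q$. The product $\prod_t\frac{Q_AQ_C}{Q_{A\cup C}Q_{A\cap C}}(X_t)$ has mean one, so the defect of $s^\circ$ is $O_P(1)$.

Take a partition and a proper refinement of it. Let $R$ and $R'$ be their products of marginals. Their scores differ by

$$\sum_t\ell(X_t)-k\ln\kappa,\qquad\ell=\ln(R/R'),\quad1\le k<m.\tag{7}$$

Both $\mathsf E_Q\ell=\mathrm{KL}(R\|R')$ and $\mathsf{Var}_Q\,\ell$ are comparable to $\int(R-R')^2$, since all densities are bounded above and below. For the lower bound on the variance, put $c=\mathsf E_Q\ell$. The variance is comparable to $\int(R-e^cR')^2$, and this integral is also at least $(1-e^c)^2$.

So the sum in (7) has mean $L=N\mathsf E_Q\ell$ and variance comparable to $L$. If $L\le\frac12\ln\kappa$, Chebyshev's inequality shows that (7) lies in $[-2\Omega,2\Omega]$ with probability $O(1/\ln\kappa)$. Otherwise the Berry–Esseen theorem bounds this probability by $O(\Omega/\sqrt{\ln\kappa})$. Lemma 1(i) completes the proof. ∎

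**Theorem 2:** *Let the prior satisfy (R), with $Q$ taking boundedly many values, which may depend on $n$. The law of $h$ given $Q$ is arbitrary. Then (A3) holds, and $\mathcal P(b)=\mathcal P^\circ$ with probability tending to one.*

*Suppose also that the best partition for $\ln\kappa-N\,\mathrm{Ent}(Q_A)$ wins by an amount of larger order than $\sqrt{\ln\kappa}$. Then, with probability tending to one, the visible clusters are the maximal sets with $\mathrm{SI}(A)>(\ln\kappa)/N$ and the remaining singletons.*

*Proof.* Let the value $Q$ have prior probability $\pi_Q$, and let $W_A$ be the density of the columns in $A$ given $Q$, averaged over the two classes. Write $\mathbf Q_A=Q_A^{\otimes(N+1)}$. We have $\mu\ge\kappa\pi_QW_A$, and both $1/\pi_Q$ and $\mathbf Q_A/W_A$ have bounded mean. Conversely, $\mu/(\kappa\mathbf Q_A)$ has bounded mean under $\mathbf Q_A$, by (2). The new observation contributes a bounded factor to $\mathbf Q_A$. Hence $\ln\mu(A)=s^\circ(A)+O_P(1)$, and Lemma 6 gives the first assertion with $\omega=\Omega/2$.

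For the second, a comparison (7) with mean $z$ has variance $O(|z|+\ln\kappa)$. By Chebyshev's inequality, the stated partition beats its refinements and coarsenings under $s^\circ$ by more than $2\Omega$, with probability tending to one. Apply Lemma 1(i) to $s^\circ$ and Lemma 1(ii) to the entropy score. ∎

Under (R) we have $|g|\le K/\sqrt N$, so (A2) holds if $\kappa=O(n)$. It also holds for arbitrarily larger $\kappa$ if $h$ is symmetric given $Q$ and $|h|\le K(n/\kappa)^{1/4}$. To see this, condition on $Q$ and the pair $\{h,-h\}$. The posterior mean of $h$ is then $h\tanh(\Lambda/2)$, where the log likelihood ratio $\Lambda$ of the two signs has $\mathsf E\Lambda^4=O(n/\kappa)$. By Jensen's inequality, $\kappa g^2$ has bounded second moment under $\nu/\kappa$.

The two theorems give a precise answer, in this framework, to the question of when naive Bayes is optimal although its independence assumption fails [4].

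**Corollary:** *Let the prior be as in the first part of Theorem 2 and satisfy (A1) and (A2). Suppose that $\mathrm{SI}(A)\le(1-\delta)(\ln\kappa)/N$ for a fixed $\delta>0$ and all subsets $A$ of blocks with $|A|\ge2$. Then a discriminant additive in single features is asymptotically optimal among all classifiers, however much of the class difference lies in interactions.*

*Proof.* For the entropy score with $\lambda=(1-\delta)\ln\kappa$, a best partition with the most parts has 0-cohesive members, so it consists of singletons. At $\lambda=\ln\kappa$ this partition leads by at least $\delta\ln\kappa$. By Theorem 2, $\mathcal P(b)$ consists of singletons outside mass $o(\kappa)$. If $M$ grows slowly enough, the sum of $\phi$ over all single columns differs from $\mathcal D^\circ$ by a Poisson sum of vanishing variance. Conclude as in Lemma 5. ∎

## 4 WEIGHTING THE VISIBLE CLUSTERS

We return to the growing dimension asymptotics $p/n\to c\in(0,\infty)$ and to nonrandom networks with $\kappa$ blocks. Each feature now takes $q$ values. The blocks satisfy (R) and are otherwise arbitrary.

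For a subset $A$ of a block, with $|A|=k$, the function $h_A$ lies in the space $V_A$ of $Q_A$-centred functions. This space has dimension $d_k=q^k-1$ and inner product $h\cdot y=\mathsf E_Q[hy]$. The discriminative power of $A$ is

$$\gamma_A^2=|h_A|^2=n\mathcal J_A/2+o(1),$$

where $\mathcal J_A$ is the symmetrized Kullback–Leibler distance between the classes on $A$, as in [15]. Define the *visibility* $v_A=\Pr_Q(A\in\mathcal P^\circ)$. The networks have *visible profile* $H=(H_1,\dots,H_m)$ if, weakly,

$$\frac1n\sum_i\ \sum_{A\subseteq B_i,\ |A|=k}v_A\,\delta_{\gamma_A^2}\longrightarrow H_k .$$

Every sequence has a subsequence with a visible profile. With $\chi(u;d,\gamma^2)$ the non-central $\chi^2$ density, put

$$\mathcal I_d(G)=\int_0^\infty\frac{\big[\int\gamma^2\chi(u;d+2,\gamma^2)\,dG(\gamma^2)\big]^2}{u\int\chi(u;d,\gamma^2)\,dG(\gamma^2)}\,du,\qquad \Delta(H)^2=\frac12\sum_{k=1}^m\mathcal I_{d_k}(H_k),\tag{8}$$

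where $\mathcal I_d(0)=0$. The functional $\mathcal I_d$ is the one in formula (16) of [15].

Distinct visible clusters are now nearly independent. Uniformly over blocks,

$$\max\Big|Q-\prod_{A\in\mathcal P^\circ}Q_A\Big|=o_P(1).\tag{9}$$

Indeed, by (7), a partition for which this difference stays away from zero loses to the undivided block by an amount of order $N$.

For any set $A$ of at most $m$ features, let $\hat f_A^j$ be the empirical class densities. With the convention $0/0=0$, put

$$\hat Q_A=\frac{\hat f_A^1+\hat f_A^2}2,\qquad\hat h_A=\sqrt N\,\frac{\hat f_A^1-\hat f_A^2}{2\hat Q_A},\qquad u_A=\mathsf E_{\hat Q_A}\hat h_A^2 .$$

Here $u_A$ is the sample discriminative power. If $A$ lies in one block, Taylor expansion gives the log likelihood ratio of its training data $\mathbf X_A$, relative to $\Pr_Q$, as

$$\mathsf E_{\hat Q_A}\big[h_A\hat h_A-h_A^2/2\big]+O(N^{-1/2}).\tag{10}$$

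The next lemma shows that selecting clusters from the pooled sample does not disturb the estimation of $h$.

**Lemma 7:** *Let $U$ be an event determined by the pooled counts of a block, and let $A$ be a subset of that block. Let $Z_A$ be standard Gaussian in $V_A$. Uniformly in $Q$, $h$ and $U$:*

*(i) $\mathsf E[\mathbf 1_U\psi(\hat h_A)]=\Pr_Q(U)\,\mathsf E\psi(h_A+Z_A)+o(1)$ for bounded continuous $\psi$;*

*(ii) $\Pr(U\mid\mathbf X_A)=\Pr_Q(U\mid\mathbf X_A)+o_P(1)$.*

*Proof.* By compactness we may assume that $Q$ and $h$ converge.

(i) Under $\Pr_Q$, given the pooled counts, the counts of class 1 are multivariate hypergeometric. By the central limit theorem for this distribution [8], the whole block's $\hat h$ is conditionally asymptotically standard Gaussian, and $\hat h_A$ is asymptotically its projection on $V_A$. Multiply by the likelihood ratio of the block, which is given by (10) and is bounded in $L^2$. This shifts the Gaussian limit by $h$.

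(ii) Given $\mathbf X_A$, group the rows by their value on $A$. In each group the share of class 1 tends to $1/2$ in probability. Relative to the conditional law under $Q$, the other coordinates have density $1\pm(h-h_A)/\sqrt N+O(1/N)$.

Permute the rows at random within each group. This does not change the pooled counts. The likelihood ratio of a permuted group has second moment at most

$$\mathsf E\exp\Big\{\frac zN\sum_t\sigma_t\sigma_t'+O(N^{-1/2})\Big\},$$

where $z$ is the conditional variance of $h$ in the group, and $\sigma,\sigma'$ are independent random orderings of its class signs. The exponent is bounded and tends to zero in probability. So the second moment tends to one, and the conditional laws of the pooled counts merge in total variation. ∎

We can now describe the classifier.

1. Set aside $\lceil\sqrt n\rceil$ observations of each class. Use the rest in steps 2 and 3.
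2. Put $\lambda=\ln p+(\ln p)^{1/3}$ and $\hat s(A)=\lambda-N\,\mathrm{Ent}(\hat Q_A)$. Among the 0-cohesive sets of at most $m$ features, let $\hat{\mathcal P}$ consist of the maximal ones that meet no other maximal one.
3. For weight functions $w=(w_1,\dots,w_m)$, form
$$\mathcal D_w(\mathbf x)=N^{-1/2}\sum_{A\in\hat{\mathcal P}}w_{|A|}(u_A)\,\hat h_A(\mathbf x_A).$$
4. Fix a list of all $w$ whose components are continuous, compactly supported and piecewise linear with rational nodes and values. Choose one of the first $\lfloor\ln n\rfloor$ entries, and a threshold in $[-\infty,\infty]$, to minimize the error on the observations set aside.

For fixed $m$ and $q$ this takes polynomial time.

Step 1 rescales $h$ by $1+o(1)$ and changes $v_A$ by $o(1)$. To see the latter, consider a comparison (7). If $L\le(\ln\kappa)^2$, the deleted terms sum to $o_P(1)$. Otherwise the comparison is positive before and after deletion, with probability tending to one. The proof of Lemma 6 then gives the same winning partition. We therefore keep our notation for the reduced sample.

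Define

$$E(w)=\frac12\sum_k\iint\gamma^2w_k(u)\,\chi(u;d_k+2,\gamma^2)\,du\,dH_k(\gamma^2),$$

$$V(w)=\frac12\sum_k\iint u\,w_k(u)^2\,\chi(u;d_k,\gamma^2)\,du\,dH_k(\gamma^2).$$

For $Y\sim\mathcal N_{d_k}(h,I)$ with $|h|^2=\gamma^2$, the inner integrals equal $\mathsf E[w_k(|Y|^2)\,h\cdot Y]$ and $\mathsf E[w_k(|Y|^2)^2|Y|^2]$.

**Lemma 8:** *Let $w$ be an entry of the list with $E(w)>0$. There is a threshold, depending on the training data, at which the conditional risk of $\mathcal D_w$ tends in probability to $\Phi(-E(w)/\sqrt{V(w)})$.*

*Proof.* We first count the cohesive sets $A$ that meet $r\ge2$ blocks. Let $R$ be the product of the pooled marginals of the $r$ pieces of $A$. Cohesion implies $N\,\mathrm{KL}(\hat Q_A\|R)>y$, where $y=(r-1)\lambda$. Since $y=O(\ln N)$, Taylor expansion gives $N\chi^2(\hat Q_A,R)>2y-1$ for large $N$.

Take a $1/y$-net of the unit sphere of $R$-centred functions, with $O(y^K)$ elements. Some $\psi$ in the net then satisfies

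$$N^{-1/2}\sum_t\psi(X_t)>\sqrt{2y}-O(y^{-1/2}).$$

The average of the two class densities on $A$ is $R\,(1+O(1/N))$. So the left side has mean $O(N^{-1/2})$, variance at most $1+O(1/N)$, and independent summands of size $O(N^{-1/2})$. Bernstein's inequality bounds the probability for each $\psi$ by $Ke^{-y}$. There are $O(p^r)$ sets $A$. The expected number of cohesive sets meeting several blocks is therefore

$$O\big(p\lambda^Ke^{-(\ln p)^{1/3}}\big)=o(p/\ln p).$$

Let $\hat{\mathcal P}_i$ be the result of step 2 applied to $B_i$ alone, with the same $\lambda$. It follows that $\hat{\mathcal P}$ and $\bigcup_i\hat{\mathcal P}_i$ differ in $o_P(p/\ln p)$ sets.

By Hoeffding's inequality, $\max|\hat Q_A-f_A^j|=O_P(\sqrt{\ln p/N})$, uniformly over $|A|\le m$. With probability tending to one, the functions $\psi_A=w_{|A|}(u_A)\hat h_A$ are thus uniformly bounded. They are also $\hat Q_A$-centred. Given the training data, each term $N^{-1/2}\psi_A(\mathbf x_A)$ has mean $O_P(\sqrt{\ln p}/N)$ and variance $O(1/N)$. Each is independent of all but boundedly many other terms, because both families consist of disjoint sets. Replacing $\hat{\mathcal P}$ by $\bigcup_i\hat{\mathcal P}_i$ therefore changes $\mathcal D_w$ by $o_P(1)$.

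Inside a block,

$$\hat s(A)-s^\circ(A)=\lambda-\ln\kappa+N\,\mathrm{KL}(\hat Q_A\|Q_A)=o_P(\Omega).$$

By Lemmas 6 and 1(ii), $\hat{\mathcal P}_i$ equals that block's $\mathcal P^\circ$ with probability tending to one, uniformly in $i$.

Given the training data, the modified discriminant is a sum of independent block terms of size $O(N^{-1/2})$. Its means under the two classes are

$$\beta\pm N^{-1}\sum_Ah_A\cdot\psi_A,\qquad\beta=N^{-1/2}\sum_A\mathsf E_Q\psi_A .$$

By (9), its variance is $N^{-1}\sum_A|\psi_A|^2+o_P(1)$. Apply Lemma 7(i) with $U=\{A\in\mathcal P^\circ\}$, and the law of large numbers over blocks. The means become $\beta\pm E(w)+o_P(1)$ and the variance $V(w)+o_P(1)$. The central limit theorem, with threshold $\beta$, finishes the proof. ∎

For the lower bound we use a *population* of blocks. It has finitely many types with fixed probabilities. Each type has a size, a density $Q$ and a law for $h$, subject to (R). The last two may depend on $n$, and we assume that they and the visibilities converge.

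The population is *isotropic* if there are laws $G_1,\dots,G_m$ with the following property: whenever $\lim v_A>0$, the limiting law of $h_A$ is spherically symmetric, with $\gamma_A^2\sim G_{|A|}$. This expresses the premise of [15] that only the discriminative power is known beforehand. Nothing is required of the joint law of different clusters or of the interactions between them.

With $\kappa=\rho n$, such a population has profile $H_k=\rho c_kG_k$. Here $c_k$ is the limiting mean number of visible clusters of size $k$ per block.

**Theorem 3:** *(a) For every sequence of networks satisfying (R), with $p/n\to c$ and visible profile $H$, the classifier of steps 1–4 satisfies*

$$\limsup\mathcal R\le\Phi(-\Delta(H)).$$

*(b) Draw the network from an isotropic population as in Section 3, with $\varepsilon_n$-cutting. For a suitable sequence $\varepsilon_n\to0$, the optimal risk over all classifiers satisfies*

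$$\mathcal R^*\to\Phi(-\Delta(H)).$$

*(c) For every visible profile $H$ and every sequence of classifiers, some sequence of networks with profile $H$ has $\liminf\mathcal R\ge\Phi(-\Delta(H))$. Thus $\Phi(-\Delta(H))$ is the limiting minimax risk.*

*Proof.* (a) By Cauchy–Schwarz, $\sup_wE(w)/\sqrt{V(w)}=\Delta(H)$. When $\Delta(H)>0$, the supremum is attained by the weights of [15], applied to each nonzero $H_k$:

$$w_k(u)=\frac{\int\gamma^2\chi(u;d_k+2,\gamma^2)\,dH_k}{u\int\chi(u;d_k,\gamma^2)\,dH_k}.$$

The list in step 4 is dense for the seminorm $\sqrt{V(w)}$, so it has the same supremum. By the Dvoretzky–Kiefer–Wolfowitz inequality, the validation errors are within $o_P(1)$ of the conditional risks, uniformly over all thresholds and the first $\lfloor\ln n\rfloor$ entries. Lemma 8 now gives (a). If $\Delta(H)=0$, use the constant rules, which are among the candidates.

(b) Fix first a cutting probability $\varepsilon>0$. Theorems 1 and 2 apply, so we must bound

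$$\|\Pi g\|=\sup\{\langle g,S\phi\rangle:\|S\phi\|=1\}.$$

Consider one random block, with a new observation $\mathbf x\sim Q$ independent of $h$ and the training data given $Q$. Put $\tilde\phi=\sqrt\kappa\,\phi$ and $\tilde a=S\tilde\phi$. Then $\mathsf E\tilde a^2=1$, the second moments of $\tilde\phi$ on subsets of the block are bounded by (3), and

$$\langle g,S\phi\rangle=\sqrt{\kappa/N}\ \mathsf E[h(\mathbf x)\tilde a].$$

Cut blocks contribute at most $K\sqrt\varepsilon$, with $K$ independent of $\varepsilon$. For an uncut block of a given type, define

$$\bar h_A=\mathsf E[h_A\mid\mathbf X_A],\qquad h_0(\mathbf x)=\sum_{A\in\mathcal P^\circ}\bar h_A(\mathbf x_A).$$

We claim that $\mathsf E[(h-h_0)(\mathbf x)\,\tilde a]\to0$, uniformly in $\phi$. Since $h-h_0$ is bounded, Theorem 2 allows us to replace $\mathcal P(b)$ by $\mathcal P^\circ$ in $\tilde a$. In the term of a cluster $A$, integrate out the coordinates of $\mathbf x$ outside $A$. By (9), this leaves

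$$\mathsf E\big[\mathbf 1\{A\in\mathcal P^\circ\}\,(h_A-\bar h_A)(\mathbf x_A)\,\tilde\phi(\mathbf X_A,\mathbf x_A)\big]+o(1).$$

By Lemma 7(ii), the indicator may be replaced by $\Pr_Q(A\in\mathcal P^\circ\mid\mathbf X_A)$. The expectation is then zero by the definition of $\bar h_A$. This proves the claim.

By (10), $\bar h_A=\zeta(\hat h_A)+o_P(1)$, where $\zeta(y)$ is the posterior mean of $h_A$ given $Y=h_A+Z_A=y$ under the limiting prior. If $\lim v_A>0$, spherical symmetry makes $\zeta(y)$ a radial multiple of $y$. Therefore, with $k=|A|$,

$$\mathsf E|\zeta(Y)|^2=\sup_w\frac{\big(\mathsf E[w(|Y|^2)\,h_A\cdot Y]\big)^2}{\mathsf E[w(|Y|^2)^2|Y|^2]}=\mathcal I_{d_k}(G_k).$$

Averaging over types and using (9) and Lemma 7(i), we get $\mathsf Eh_0^2\to\sum_kc_k\mathcal I_{d_k}(G_k)$. Since $\kappa/N=\rho/2$ and $\mathcal I_d$ is homogeneous of degree one, Cauchy–Schwarz yields

$$\limsup\|\Pi g\|\le\Delta(H)+K\sqrt\varepsilon .$$

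Theorem 1 and a diagonal choice of $\varepsilon_n\to0$ give $\liminf\mathcal R^*\ge\Phi(-\Delta(H))$. The profile of the random network converges to $H$ in probability, so (a) gives the reverse inequality.

(c) Take one type for each size $k$, with probability proportional to the mass of $H_k$, and let $\rho$ be the total mass. Give the type a fixed positive $Q$, with positive shared information if $k\ge2$, so that the whole block is visible. Let $h$ have a uniform direction, with $\gamma^2$ drawn from the normalized $H_k$. This population is isotropic and has profile $H$. Under the prior of (b), the networks whose profile is within $o(1)$ of $H$ have probability tending to one. Hence one of them has risk at least $\mathcal R^*-o(1)$. ∎

Suppose that every block has size $m$ and shared information at least $(1+\delta)(\ln p)/N$. Then the blocks themselves are visible, and (8) reduces to the optimal weighted risk of [15] with $d_m$ parameters per block. In that case learning both the structure and the weights costs nothing. At lower shared information the blocks break into clusters, and the discriminative power carried by interactions between clusters is lost.

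**Example:** Take $\rho n$ pairs of features with values $\pm1$ and pooled probabilities $(1+\alpha x_1x_2)/4$, where

$$\sqrt N\,\alpha=\sqrt{2\ln p}+z .$$

The sum in (7) is asymptotically normal with mean $N\alpha^2/2+o(1)$ and variance $N\alpha^2+o(1)$. A pair therefore has limiting visibility $\Phi(z)$.

Let $h$ be uniform on the sphere of radius $\gamma$, and let $G$ be the law of $\gamma^2U^2$ with $U$ uniform on $[-1,1]$. Theorem 3 gives the optimal risk across the whole transition:

$$\Phi\left(-\sqrt{\frac\rho2\Big[\Phi(z)\,\mathcal I_3(\delta_{\gamma^2})+2\Phi(-z)\,\mathcal I_1(G)\Big]}\right).$$

Now take instead $h=\gamma(x_1x_2-\alpha)$, with $0\le\alpha\to0$, so that the classes differ only in their interactions. If $z\to+\infty$, our classifier has limiting risk at most $\Phi\big(-\sqrt{\rho\gamma^4/(2\gamma^2+6)}\big)$, which is close to zero for large $\gamma$. If $z\to-\infty$, only singletons are visible, and under the prior of Theorem 3(b) every classifier has limiting risk $1/2$. The limiting distance between the classes is the same in both cases. What decides the outcome is the correlation common to the two classes, because it reveals which features belong together.

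## 5 Conclusions and open directions

An unknown block structure acts on the optimal discriminant as an orthogonal projection. The discriminative power inside visible clusters remains available, and no method of combining candidate networks recovers the rest. For discrete features with $p/n\to c$, this leads to an explicit minimax risk, attained by a weighted augmented naive Bayes rule built on empirical information clusters.

Three questions remain. Theorem 1 uses (A1); the minimax statement does not need it, but we have not shown that it can be dropped for a given prior. Theorems 1 and 2 cover continuous features, whereas the adaptive classifier has been analysed only for finite alphabets. Finally, our argument needs components of bounded size. An extension to spanning trees would cover the tree-augmented classifier of [6].
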